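# Robust Selective Sampling from Teachers Who Repeat Their Mistakes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine, up to logarithmic factors, how many teachers a linear selective sampler must hire when their errors are systematic. A *selective sampler* sees instances $\mathbf x_t\in\mathbb R^d$ one at a time, predicts a label for each, and pays only for the labels it requests. Dekel, Gentile and Sridharan [6] call it *robust* if the instances may come from an adaptive adversary. They assume that each label has conditional mean $\Delta_t=\mathbf u^\top\mathbf x_t$ given the entire past. They obtain regret $\epsilon T_\epsilon+\tilde O(d/\epsilon)$ from $T_\epsilon+\tilde O(d^2/\epsilon^2)$ labels, where $T_\epsilon$ counts the rounds with $|\Delta_t|\le\epsilon$.

This assumption has a teacher toss a new coin at every query. A human editor, or a trained model used as a judge, tends to repeat its answers and to make similar errors on similar items. An adversary that finds such an error can replay it. We therefore let a teacher be a *fixed and arbitrary* labeling function, hired at random from a pool, and assume only that the average label over the pool is linear. Errors may be correlated across instances in any way. The scarce resource is now the number $K$ of teachers, and its critical value is

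$$K^*=\frac1{\epsilon^2}+\frac{\sqrt d}{\epsilon}.$$

- Given $\epsilon$ and the horizon $T$, an efficient algorithm with $\tilde O(K^*)$ teachers issues queries on $\tilde O(d)$ rounds. With high probability it predicts $\Delta_t$ to within $\epsilon$ on every other round, so its regret is $\epsilon T_\epsilon+\tilde O(d)$. The adversary may know $\mathbf u$ and the pool, and may adapt to all predictions and query decisions. It does not see who was hired or what they answered (Theorem 1).
- With $K^*/(64\sqrt{\ln T})$ teachers or fewer, and $\epsilon\le1/8$, every algorithm has $\Omega(\sqrt T)$ expected queries or $\Omega(\epsilon\sqrt T)$ expected regret on some fixed sequence with $T_\epsilon=0$ (Theorem 2).
- If the adversary sees all past labels of the hired teachers, as it does in [6], then no fixed number of teachers guarantees sublinear regret (Proposition 3).

Here $\tilde O$ hides powers of $\log(dT/(\epsilon\delta))$, where $\delta$ is the failure probability.

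The analyses of selective sampling on adversarial instances in [3, 6, 20, 21] all use fresh label noise, as does the study of multiple labelers in [4]. The general bound of [20] gives $T_\epsilon+\tilde O(d^2/\epsilon^2)$ labels for linear models. Our algorithm uses $\tilde O(d/\epsilon^2+d^{3/2}/\epsilon)$ labels without independence across instances, although against an adversary that cannot read them. We know of no earlier bound on the number of teachers for this problem.

Two obstacles explain why existing tools do not directly give $K^*$. First, extrapolating from $\tilde O(d)$ measurements can amplify their errors by $\sqrt d$ [7, 16]. Making each measurement accurate to $\epsilon/\sqrt d$ takes about $d/\epsilon^2$ teachers, even on a fixed sequence. Second, predictions leak information about the teachers. Protecting those measurements with the bounds for adaptive data analysis in [1] raises the count to about $d^{3/2}/\epsilon^2$. Our bounds show that extrapolation costs only an additive $\sqrt d/\epsilon$, and adaptivity only logarithmic factors. By contrast, adaptivity costs a power of $d$ in linear contextual bandits [14].

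Several ingredients are borrowed. Keeping one linear model per teacher follows [6], and querying when models spread out is in the spirit of [10]. The energy inequality for least mean squares is from [12]. Noisy tests in front of a lazily updated public hypothesis appear in [8, 11]. Privacy is used against adaptive streams in [13] and for panels of teachers in [19]. Our tests are exponential mechanisms [17], analyzed through Rényi divergence [18] and charged only when they fire, as in [5, 15]. Lemma 3 is a multiplicative generalization bound of the kind proved in [9], and Lemma 4 uses the description-length argument of [2, 8]. The lower bound combines the nearly orthogonal vectors of [7, 16] with a star-type argument as in [20]. To reach $K^*$, we combine these tools with a chain of teacher groups that reweight one another. All lemmas are proved below.

## 2 The single pool case: setting, algorithm and results

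Each *item* $\iota$ has a feature vector $\mathbf x(\iota)\in\mathbb R^d$ of norm at most 1. A *teacher* is a function $g$ from items to $\{-1,+1\}$. A *pool* is a distribution $\mathcal P$ over teachers such that, for some $\mathbf u$ with $\|\mathbf u\|\le1$,

$$\mathbb E_{g\sim\mathcal P}\,g(\iota)=\mathbf u^\top\mathbf x(\iota)\qquad\text{for every item }\iota .$$

One example is the *threshold pool*, where $g(\iota)=\mathrm{sgn}(\mathbf u^\top\mathbf x(\iota)-\theta)$ and the personal threshold $\theta$ is uniform on $[-1,1]$. Fresh noise is another example: items carry time stamps, and distinct items receive independent labels.

The learner knows neither $\mathcal P$ nor $\mathbf u$. It hires $K$ teachers drawn independently from $\mathcal P$. On round $t=1,\dots,T$ the adversary picks an item $\iota_t$. The learner sees $\mathbf x_t=\mathbf x(\iota_t)$, predicts $\hat y_t\in\{-1,+1\}$, and may then ask any of its teachers to label $\iota_t$. The adversary knows $\mathcal P$, $\mathbf u$ and the algorithm. It sees past predictions, estimated margins and query decisions, but not the hired teachers, their labels or the learner's coins.

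Let $\Delta_t=\mathbf u^\top\mathbf x_t$. The regret of [6], measured against the label of a new random teacher, is

$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbb 1\{\hat y_t\Delta_t<0\}.$$

We write $Q_t$ for the number of rounds up to $t$ with a query, $N_T\le KQ_T$ for the total number of labels, and $T_\epsilon=\sum_t\mathbb 1\{|\Delta_t|\le\epsilon\}$.

Given $\epsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C$, set

$$L=\Big\lceil C\ln\frac{dT}{\epsilon\delta}\Big\rceil,\qquad \alpha=\frac{\epsilon}{4L},\qquad m=300\,dL^3,$$

$$n=\Big\lceil\frac{2\cdot10^4L}{\alpha^2}+\frac{600L^2\sqrt m}{\alpha}\Big\rceil,\qquad \sigma^2=\frac{n\alpha^2}{10^4L},\qquad \eta=\frac{100L}{n\alpha}.$$

The algorithm ("Panel Sampler") hires $L+1$ groups of $n$ teachers, numbered $0,\dots,L$. For a function $f$ of a teacher, $\mathcal Pf$ is its mean over the pool and $\mathcal P_if$ is its mean over group $i$. A bar denotes clipping to $[-1,1]$, and $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$.

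A *test* takes scores $S_1,\dots,S_r$. It returns *alarm $a$* with probability proportional to $e^{S_a-2L}$, and *quiet* with probability proportional to 1. We implement it by adding independent standard Gumbel variables to $0,S_1-2L,\dots,S_r-2L$ and choosing the largest.

---

**Algorithm 1** Panel Sampler

$A\leftarrow(\alpha/8)^2I$, $\ \mathbf w\leftarrow\mathbf 0$. For each teacher $g$, $\ \mathbf w_g\leftarrow\mathbf 0$. For each $g$ in group $i\ge1$, $\ G_i(g)\leftarrow0$.

**for** $t=1$ to $T$ **do**

1. Receive $\mathbf x_t$, set $\hat\Delta_t=\mathbf w^\top\mathbf x_t$, and predict $\hat y_t=\mathrm{sgn}(\hat\Delta_t)$. If $Q_{t-1}=m$, skip steps 2–6.
2. Set $c=1/\max\{1,\|\mathbf x_t\|_{A^{-1}}\}$, $\ \mathbf z=c\,\mathbf x_t$, and $q(g)=\mathbf w_g^\top\mathbf z$.
3. *Spread test.* Run a test on the single score $L\,\mathcal P_0q^2/\sigma^2$.
4. *Chain test,* run only if the spread test was quiet. Set $V_0=\mathbf w^\top\mathbf z$ and $V_i=\mathcal P_i[(1+\bar G_i)q]$ for $1\le i\le L$. Run a test on the $2L$ scores
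$$Ls(V_i-V_{i-1})/\alpha,\qquad 1\le i\le L,\quad s=\pm1.$$
If it returns alarm $(i,s)$:
   - $G_i\leftarrow G_i-\eta sq$;
   - if $i\ge2$, then $G_{i-1}\leftarrow G_{i-1}+2\eta sq$;
   - if $i=1$, then $\mathbf w\leftarrow\mathbf w+\frac\alpha2sA^{-1}\mathbf z$.
5. If either test raised an alarm (an *alarm round*), query all teachers and set
$$\mathbf w_g\leftarrow\mathbf w_g+\big(c\,g(\iota_t)-q(g)\big)A^{-1}\mathbf z.$$
6. If both tests were quiet and $c<1$ (a *growth round*), query all teachers and set
$$\mathbf w_g\leftarrow\mathbf w_g+\tfrac12\big(c\,g(\iota_t)-q(g)\big)A^{-1}\mathbf z,\qquad\text{then}\qquad A\leftarrow A+\mathbf z\mathbf z^\top.$$

**end for**

---

The number $q(g)$ is a linear extrapolation of the past answers of teacher $g$. It may predict that teacher poorly, but its pool average is nearly $\mathbf u^\top\mathbf z$. It can be as large as $\sqrt m$, which accounts for the term $\sqrt d/\epsilon$. The spread test keeps its second moment small.

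The chain test deals with the adversary. The vector $\mathbf w$ is checked against group 1, group 1 against group 2, and so on. When two neighbors disagree, both move, and a group moves by reweighting its members. We will bound the number of alarms at link $i$ by a quantity that halves with $i$. The last group is then never involved in an alarm, and it stays as accurate as on a fixed sequence.

A round takes $O(d^2+Kd)$ arithmetic operations. We have not optimized the constants or the logarithmic factors.

**Theorem 1.** *Algorithm 1 hires*

$$K=O\Big(\frac{L^4}{\epsilon^2}+\frac{L^{11/2}\sqrt d}{\epsilon}\Big)$$

*teachers and has $Q_T\le300\,dL^3$. For every pool with linear mean and every adaptive adversary as above, with probability at least $1-\delta$, every round without a query satisfies $|\hat\Delta_t-\Delta_t|\le\epsilon$. On this event,*

$$R_T\le\epsilon T_\epsilon+300\,dL^3,\qquad N_T=\tilde O\Big(\frac d{\epsilon^2}+\frac{d^{3/2}}{\epsilon}\Big).$$

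The number of teachers is optimal up to logarithmic factors.

**Theorem 2.** *Let $\epsilon\le1/8$, $T\ge16$ and*

$$K\le\frac1{64}\Big(\frac1{\epsilon^2}+\frac1\epsilon\sqrt{\frac d{\ln T}}\Big).$$

*For every randomized learner with $K$ teachers, there are a threshold pool and a fixed instance sequence with $T_\epsilon=0$ such that $\mathbb EQ_T\ge\sqrt T/8$ or $\mathbb ER_T\ge\epsilon\sqrt T/8$.*

On a fixed sequence, $O(\log(T/\delta)/\epsilon^2)$ teachers queried on every round would reveal every $\Delta_t$ to within $\epsilon$. The term $\sqrt d/\epsilon$ is thus the price of being selective. We do not know whether the term $d^{3/2}/\epsilon$ in the label count is necessary.

Some restriction on what the adversary sees is unavoidable.

**Proposition 3.** *Suppose the adversary sees the labels of all $K$ hired teachers on all past items. Then for every learner there are a pool with $d=1$ and an adversary such that $\mathbb ER_T\ge(T-\lceil\log_2(4K)\rceil)/4$.*

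## 3 The multiple pool case: setting and results

Different areas of expertise are modeled in [6] by giving each source of labels its own vector. Here each source is a pool. Suppose there are $J$ pools, with vectors $\mathbf u_1,\dots,\mathbf u_J$ and margins $\Delta_{j,t}=\mathbf u_j^\top\mathbf x_t$. Following [6], fix $\tau\ge0$, let $j_t^*$ maximize $|\Delta_{j,t}|$, and define

$$\gamma_{j,t}=|\Delta_{j_t^*,t}|-|\Delta_{j,t}|,\qquad C_t=\{j:\gamma_{j,t}\le\tau\}.$$

Define $R_T^\tau$ and $T_\epsilon$ as in Section 2, with $\Delta_t$ equal to the average of $\Delta_{j,t}$ over $C_t$. Let $T'_\epsilon$ count the rounds on which $|\gamma_{j,t}-\tau|\le2\epsilon$ for some $j\ne j_t^*$.

We run an independent copy of Algorithm 1 for each pool, with confidence parameter $\delta/J$. We form $\hat C_t$ from the estimates $\hat\Delta_{j,t}$ by the rule above, and predict the sign of their average over $\hat C_t$.

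**Corollary 4.** *Against the adversaries of Section 2, this procedure hires $\tilde O(K^*)$ teachers per pool and queries each pool on $\tilde O(d)$ rounds. With probability at least $1-\delta$,*

$$R_T^\tau\le\epsilon T_\epsilon+T'_\epsilon+\tilde O(Jd),$$

*where $\tilde O$ now also hides powers of $\log J$.*

*Proof.* For each copy, the other copies can be regarded as part of the adversary, so Theorem 1 applies. Consider a round with no query that is not counted by $T'_\epsilon$. Every gap $\gamma_{j,t}$ is estimated to within $2\epsilon$, so each $j\ne j_t^*$ is placed correctly.

We also have $j_t^*\in\hat C_t$. Indeed, either $\tau\ge2\epsilon$, or all other gaps exceed $2\epsilon$ and $j_t^*$ has the largest estimated confidence. Hence $\hat C_t=C_t$, and a wrong sign requires $|\Delta_t|\le\epsilon$. Every other round costs at most 1. ∎

## 4 Analysis of the algorithm

We prove Theorem 1. The parameters satisfy

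$$\sigma^2\ge2,\qquad \frac{\sqrt m}{n}\le\frac{\alpha}{600L^2},\qquad \frac mn\le\frac{\sigma^2}{36L^3},\qquad \eta\sigma^2=\frac\alpha{100},\qquad \eta\alpha=\frac{100L}n. \tag{1}$$

Condition on the adversary's coins. The *transcript* is the list of all test outcomes. It determines $\mathbf w$, $A$, the predictions, the query decisions and the items.

For the analysis, apply the updates of $\mathbf w_g$ and $G_i(g)$ to every teacher in the pool, hired or not. The transcript then also determines $q$ and $G_i$ *as functions on the pool*. We write $q_t$ and $\mathbf z_t$ for the values on round $t$, and set both to zero on skipped rounds.

### 4.1 Deterministic bounds

**Lemma 1.** *Along every transcript, for all $t$ and all teachers $g$:*

*(a) $q_t(g)^2\le m$, and the sum of $q_{t'}(g)^2$ over alarm rounds $t'\le t$ is at most $Q_t\le m$.*

*(b) $|\mathcal Pq_t-\mathbf u^\top\mathbf z_t|\le\alpha/8$.*

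*(c) There are at most $dL-1$ growth rounds.*

*Proof.* Write $y=c\,g(\iota_t)$ and $q=q_t(g)$. We always have $\|\mathbf z\|_{A^{-1}}\le1$, with equality on growth rounds. An alarm round changes $\|\mathbf w_g\|_A^2$ by

$$2q(y-q)+(y-q)^2\|\mathbf z\|_{A^{-1}}^2\le y^2-q^2.$$

A growth round, including the update of $A$, changes it by

$$q(y-q)+\tfrac14(y-q)^2+\tfrac14(y+q)^2=y^2-\tfrac12(y-q)^2.$$

Summing, with $y^2\le1$ and $|q|\le\|\mathbf w_g\|_A$, gives (a).

For a fixed transcript, the pool average of $y$ is $\mathbf u^\top\mathbf z$. So $\mathcal P\mathbf w_g-\mathbf u$ obeys the same updates with $y=0$. By the two displays, its $A$-norm never exceeds its initial value, which is at most $\alpha/8$. This gives (b).

Each growth round doubles $\det A$, while $A\preceq((\alpha/8)^2+T)I$. There are therefore at most $d\log_2(1+64T/\alpha^2)\le dL-1$ growth rounds. ∎

### 4.2 The influence of one teacher

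**Lemma 2.** *Let $p$ and $p'$ be the laws of the transcript for two fixed panels that differ in one teacher. Every $[0,1]$-valued function $F$ of the transcript satisfies*

$$\mathbb E_pF\le e^{1/4}\,\mathbb E_{p'}F+2e^{-L}.$$

*Proof.* Suppose $g$ is replaced by $g'$, and fix a transcript. If the teacher is in group 0, only spread scores change, by at most

$$\frac{L}{n\sigma^2}\big(q_t(g)^2+q_t(g')^2\big).$$

Otherwise only chain scores change, by at most

$$\frac{2L}{n\alpha}\big(|q_t(g)|+|q_t(g')|\big).$$

Let $X_k$ be the score of the outcome of the $k$-th test under the first panel, minus its score under the second. Set $X_k=0$ if the outcome is quiet. Lemma 1(a) and (1) show that along every transcript

$$\Big(\sum_kX_k^2\Big)^{1/2}\le\max\Big\{\frac{2Lm}{n\sigma^2},\frac{4L\sqrt m}{n\alpha}\Big\}\le\frac1{16L}. \tag{2}$$

Let $\mathbb E_k$ denote expectation under $p$ given the earlier outcomes. The likelihood ratio of the $k$-th outcome is $\rho_k=e^{X_k}\,\mathbb E_ke^{-X_k}$. Put $\lambda=4L$, so that $|\lambda X_k|\le1/4$. For $|y|\le1/4$ we have $e^{y-3y^2}\le1+y-y^2$ and $e^{-y}\le1-y+y^2$. Therefore

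$$\mathbb E_k\big[\rho_k^\lambda e^{-3\lambda^2X_k^2}\big]\le\exp\big(\lambda\mathbb E_kX_k-\lambda^2\mathbb E_kX_k^2\big)\exp\big(-\lambda\mathbb E_kX_k+\lambda\mathbb E_kX_k^2\big)\le1.$$

Iterating over the at most $2T$ tests and using (2) gives $\mathbb E_p(p/p')^\lambda\le e^{3/16}\le2$. By Markov's inequality, $p/p'>e^{1/4}$ has $p$-probability at most $2e^{-L}$. The claim follows. ∎

**Lemma 3.** *Let $f$ be a $[0,1]$-valued function on the pool that is determined by the transcript. For each group $i$, with probability at least $1-2ne^{-L}$,*

$$\mathcal Pf\le2\mathcal P_if+\frac{8L}n\qquad\text{and}\qquad\mathcal P_if\le2\mathcal Pf+\frac{8L}n.$$

*Proof.* Let the group be $g_1,\dots,g_n$. Put $X=\sum_jf(g_j)$, $\ X_{-j}=X-f(g_j)$ and $\mu=n\mathcal Pf$. Let $B\in[0,1]$ be any function of the transcript and of the hired teachers other than $g_j$. Exchanging $g_j$ with an independent teacher and applying Lemma 2 gives

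$$\begin{aligned}\mathbb E[f(g_j)B]&\le e^{1/4}\,\mathbb E[(\mathcal Pf)B]+2e^{-L},\\ \mathbb E[(\mathcal Pf)B]&\le e^{1/4}\,\mathbb E[f(g_j)B]+2e^{-L}.\end{aligned} \tag{3}$$

Let $\psi(y)=\min\{1,e^{y/8-L}\}$.

First take $Y=\mu-2X$ and $B_j=\psi(\mu-2X_{-j})$. Then $\psi(Y)\le B_j\le e^{1/4}\psi(Y)$. Summing the second line of (3) over $j$ yields

$$\mathbb E[\mu\psi(Y)]\le e^{1/2}\,\mathbb E[X\psi(Y)]+2ne^{-L}.$$

Next take $Y=X-2\mu$ and $B_j=\psi(X_{-j}-2\mu)$. Then $e^{-1/8}\psi(Y)\le B_j\le\psi(Y)$. Summing the first line of (3) yields

$$\mathbb E[X\psi(Y)]\le e^{3/8}\,\mathbb E[\mu\psi(Y)]+4ne^{-L}.$$

In both cases $\mathbb E[Y\psi(Y)]\le4ne^{-L}$. Now $y\psi(y)\ge-3e^{-L}$ for all $y$, and $y\psi(y)\ge8L$ for $y\ge8L$. Hence

$$\mathbb P(Y\ge8L)\le\frac{(4n+3)e^{-L}}{8L}\le ne^{-L}.\qquad∎$$

### 4.3 The influence of one group

Lemma 3 loses a factor of 2, so it cannot certify small errors. A sharper bound holds for groups that are involved in few alarms. At any time, let $k_i$ be the number of chain alarms $(i,\pm1)$ so far, with $k_{L+1}=0$. Group $i\ge1$ has been *involved* in $j_i=k_i+k_{i+1}$ of them.

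**Lemma 4.** *With probability at least $1-10TLe^{-L}$, both of the following hold.*

*(a) At all times, for all $i\ge1$ with $j_i\ge1$,*

$$(\mathcal P-\mathcal P_i)\bar G_i\le\tfrac14\mathcal P\bar G_i^2+\frac{4j_iL}n.$$

*(b) On every round $t$ that starts with $k_L=0$,*

$$|(\mathcal P_L-\mathcal P)q_t|\le\sqrt{\frac{2L\,\mathcal Pq_t^2}n}+\frac{2L\sqrt m}n.$$

*Proof.* Fix $i$. Condition on the other groups and on all Gumbel variables, drawn in advance. Group $i$ is still an independent sample from $\mathcal P$.

Suppose we are given the rounds and outcomes of the first $j$ alarms that involve group $i$. We can then reconstruct the transcript through the last of them without knowing the group. Indeed, on every other test, the winner is the best of the options that do not involve group $i$, and their scores can be computed without it.

There are at most $(4T)^j$ such lists. So whenever $j_i=j$, the function $\bar G_i$ belongs to a family of at most $(4T)^j$ functions that does not depend on group $i$.

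A fixed function $f$ with $|f|\le1$ satisfies $\mathcal Pe^{-f/4}\le\exp(-\mathcal Pf/4+\mathcal Pf^2/16)$. By Markov's inequality, it violates the bound in (a) with probability at most $e^{-jL}$. Thus (a) fails with probability at most

$$L\sum_{j\ge1}(4Te^{-L})^j\le8TLe^{-L}.$$

For (b), take $i=L$ and run the reconstruction for all $T$ rounds with the empty list. This gives $T$ functions that do not depend on group $L$. They are bounded by $\sqrt m$, and they equal the actual $q_t$ as long as $k_L=0$. Bernstein's inequality and a union bound give (b), with failure probability at most $2Te^{-L}$. ∎

### 4.4 Proof of Theorem 1

Write $G^+=\max\{G-1,0\}$ and $G^-=\max\{-G-1,0\}$, so that $G=\bar G+G^+-G^-$. Lemma 1(a) gives $|G_i|\le2\eta j_i\sqrt m$. We work on the event that the following all hold.

- Every alarm has score at least $L$, and every quiet test has all scores at most $3L$. By the definition of a test, this fails with probability at most $2T(2L+1)e^{-L}$.
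- On every round, Lemma 3 holds for $q_t^2/m$ in every group. It also holds in each group $i\ge1$ for $\bar G_i^2$ and $G_i^+/(2\eta j_i\sqrt m)$, with $0/0=0$. This fails with probability at most $6T(L+1)ne^{-L}$.
- Both parts of Lemma 4 hold.

Since $n$ is polynomial in $d$, $L$ and $1/\epsilon$, the total failure probability is at most $\delta$ when $C$ is large enough.

**Step 1: second moments.** If the spread test is quiet, then $\mathcal P_0q^2\le3\sigma^2$. By (1), $8Lm/n\le\sigma^2$. Two applications of Lemma 3 give

$$\mathcal Pq^2\le7\sigma^2,\qquad\mathcal P_iq^2\le15\sigma^2\quad\text{for all }i. \tag{4}$$

**Step 2: quiet rounds are accurate while $k_L=0$.** Suppose a round starts with $k_L=0$ and both tests are quiet. Then $G_L=0$, so $V_L=\mathcal P_Lq$. Lemma 4(b), (4) and (1) give

$$|V_L-\mathcal Pq|\le\frac{\sqrt{14}}{100}\,\alpha+\frac{\alpha}{300}\le\frac\alpha8.$$

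The quiet chain test gives $|V_i-V_{i-1}|\le3\alpha$ for every $i$. Together with Lemma 1(b), this yields

$$|(\mathbf w-\mathbf u)^\top\mathbf z|\le3L\alpha+\alpha/4\le\epsilon. \tag{5}$$

**Step 3: a potential and its lower bound.** Let $H$ be the Huber function, defined by $H(0)=0$ and $H'(y)=\bar y$. Thus $H(G)=\frac12\bar G^2+G^++G^-$. Define

$$\Phi_i=\mathcal P_i[G_i+H(G_i)]-\mathcal PG_i,$$

$$\Psi=\frac{2\eta}\alpha\|\mathbf w-\mathbf u\|_A^2+\sum_{i=1}^L2^i\Phi_i,\qquad W=\sum_{i=1}^L2^ik_i.$$

If $j_i=0$, then $\Phi_i=0$. Otherwise Lemmas 3 and 4(a), with (1), give

$$\begin{aligned}\Phi_i&=(\mathcal P_i-\mathcal P)\bar G_i+\tfrac12\mathcal P_i\bar G_i^2+(2\mathcal P_i-\mathcal P)G_i^++\mathcal PG_i^-\\&\ge-\tfrac14\mathcal P\bar G_i^2-\frac{4j_iL}n+\tfrac14\Big(\mathcal P\bar G_i^2-\frac{8L}n\Big)-\frac{16\eta j_iL\sqrt m}n\\&\ge-j_i\Big(\frac{6L}n+\frac{16\eta L\sqrt m}n\Big)\ \ge\ -\frac{j_i\eta\alpha}6.\end{aligned}$$

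Since $\sum_i2^ij_i\le\frac32W$, at all times

$$\Psi\ge-\eta\alpha W/4. \tag{6}$$

**Step 4: chain alarms lower the potential.** Consider an alarm $(i,s)$. Then $s(V_i-V_{i-1})\ge\alpha$, and (4) holds because the spread test was quiet. Since $H'$ is 1-Lipschitz, adding $bq$ to any $G_h$, for a scalar $b$, changes $\Phi_h$ by at most

$$b(V_h-\mathcal Pq)+\tfrac{15}2b^2\sigma^2.$$

If $i\ge2$, the terms in $\mathcal Pq$ from groups $i$ and $i-1$ cancel. The change in $\Psi$ is at most

$$2^i\Big(-\eta s(V_i-V_{i-1})+\tfrac{45}2\eta^2\sigma^2\Big)\le-2^i\,\frac{\eta\alpha}2.$$

If $i=1$, the first term of $\Psi$ changes by at most $2\eta s(V_0-\mathbf u^\top\mathbf z)+\eta\alpha/2$. By Lemma 1(b), the change in $\Psi$ is at most

$$-2\eta s(V_1-V_0)+2\eta|\mathcal Pq-\mathbf u^\top\mathbf z|+\frac{\eta\alpha}2+15\eta^2\sigma^2\le-\eta\alpha.$$

In both cases $\Psi$ falls by at least $2^i\eta\alpha/2$.

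**Step 5: the last group is never involved.** We show by induction that $k_L$ stays 0. Suppose round $t$ starts with $k_L=0$.

Initially $\Psi\le2\eta\epsilon^2/\alpha$. Apart from chain alarms, only growth rounds change $\Psi$. By (5), each growth round up to and including $t$ adds at most $2\eta\epsilon^2/\alpha$. Lemma 1(c) and Step 4 therefore give, after round $t$,

$$\Psi\le\frac{2\eta\epsilon^2}{\alpha}\,dL-\frac{\eta\alpha W}2.$$

Comparing with (6),

$$W\le8dL\,\frac{\epsilon^2}{\alpha^2}=128\,dL^3<2^L,$$

where the last inequality holds for $C$ large enough. So $k_L=0$ after round $t$ as well.

**Step 6: the query cap is never reached.** There are at most $W\le128\,dL^3$ chain alarms and fewer than $dL$ growth rounds. Each spread alarm has $\mathcal P_0q^2\ge\sigma^2\ge2$. Averaging Lemma 1(a) over group 0 shows that there are at most $Q_T/2$ spread alarms. Hence $Q_T\le258\,dL^3<m$, and no round is skipped.

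A round without a query thus has two quiet tests and $\mathbf z=\mathbf x_t$. By (5), $|\hat\Delta_t-\Delta_t|\le\epsilon$, so a wrong sign requires $|\Delta_t|\le\epsilon$. Each round with a query costs at most 1. This proves the regret bound, and the label bound follows from $N_T\le KQ_T$. ∎

## 5 The lower bounds

**Proof of Theorem 2.** We distinguish which term in the bound on $K$ is larger.

*Case 1: $\sqrt{d/\ln T}\le1/\epsilon$.* Here $K\le1/(32\epsilon^2)$. Present $\mathbf e_1$ on every round, with $\mathbf u=\pm2\epsilon\mathbf e_1$. However often it queries, the learner sees at most $K$ independent labels. For each of them, the Kullback–Leibler divergence between the two cases is

$$2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le11\epsilon^2.$$

By Pinsker's inequality, the total variation distance between the two cases is at most $1/2$. On each round, the two error probabilities therefore sum to at least $1/2$. One choice of $\mathbf u$ has $\mathbb ER_T\ge\epsilon T/2$.

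*Case 2: $\sqrt{d/\ln T}>1/\epsilon$.* Here $d>64\ln T$ and $K\le\sqrt{d/\ln T}/(32\epsilon)$. Put

$$M=\lfloor\sqrt T\rfloor\ge4,\qquad\mu=2\sqrt{\frac{\ln M}{d-1}}.$$

Then $\mu\le1/5$ and $4\epsilon\mu K\le1/4$. Hoeffding's inequality for random sign vectors gives unit vectors $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^{d-1}$ with $|\mathbf v_i^\top\mathbf v_k|\le\mu$ for $i\ne k$. Define

$$\mathbf a_k=\frac{(1,\mathbf v_k)}{\sqrt2},\qquad\mathbf u_0=\sqrt2\,(2\epsilon,\mathbf 0),\qquad\mathbf u_i=\sqrt2\,(2\epsilon,-4\epsilon\mathbf v_i).$$

All these vectors have norm at most 1. Their margins are

$$\mathbf u_0^\top\mathbf a_k=2\epsilon,\qquad\mathbf u_i^\top\mathbf a_i=-2\epsilon,\qquad\mathbf u_i^\top\mathbf a_k\in I:=[2\epsilon-4\epsilon\mu,\,2\epsilon+4\epsilon\mu]\quad(k\ne i).$$

Split the rounds into $M$ consecutive blocks, each of length at least $B=\lfloor T/M\rfloor$, and present $\mathbf a_k$ throughout block $k$. Then $T_\epsilon=0$ under each of $\mathbf u_0,\dots,\mathbf u_M$. Note that $M$ and $B$ are both at least $\sqrt T/2$.

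Under $\mathbf u_0$ we may assume $\mathbb EQ_T\le M/4$ and $\mathbb ER_T\le\epsilon B$, since otherwise we are done. Let $E_i$ be the event that block $i$ contains no query and at least half of its predictions are $+1$.

The expected number of blocks with a query is at most $M/4$. A block with a majority of negative predictions costs more than $\epsilon B$, so the expected number of these is at most $1\le M/4$. Hence some $i$ has $\mathbb P_{\mathbf u_0}(E_i)\ge1/2$.

Couple the runs under $\mathbf u_0$ and $\mathbf u_i$ by using the same thresholds and the same coins. With probability at least $1-4\epsilon\mu K\ge3/4$, no hired teacher has a threshold in $I$. In that case, every hired teacher labels every $\mathbf a_k$ with $k\ne i$ identically in the two runs. The runs then agree until a label is received in block $i$. So $\mathbb P_{\mathbf u_i}(E_i)\ge1/4$, and

$$\mathbb E_{\mathbf u_i}R_T\ge\epsilon B/4\ge\epsilon\sqrt T/8.\qquad∎$$

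**Proof of Proposition 3.** Let $r=\lceil\log_2(4K)\rceil$ and $u=\pm1/2$. Each teacher has a uniform identifier in $\{-1,+1\}^r$ and an independent threshold $\theta$, uniform on $[-1,1]$. There are $r$ items with feature 0, on which a teacher answers with the bits of its identifier.

For each set $S$ of at most $K$ identifiers, there is also an item $\iota_S$ with feature 1. Teachers with an identifier in $S$ label it $+1$. The others label it $\mathrm{sgn}(\nu-\theta)$, where

$$\nu=\frac{u-p}{1-p}\in[-1,1],\qquad p=\frac{|S|}{2^r}\le\frac14.$$

The pool average on every item is $u$ times its feature, as required.

The adversary presents the first $r$ items and reads off the set $S$ of hired identifiers. It then presents $\iota_S$ on all remaining rounds. The learner's view does not depend on $u$, and each wrong prediction on $\iota_S$ costs $1/2$. For one of the two values of $u$, the expected regret is at least $(T-r)/4$. ∎

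## References

[1] Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., & Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In *STOC*.

[2] Blum, A., & Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*.

[3] Cesa-Bianchi, N., Gentile, C., & Orabona, F. (2009). Robust bounds for classification via selective sampling. In *ICML*.

[4] Cheng, C., Asi, H., & Duchi, J. (2022). How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.

[5] Cohen, E., & Lyu, X. (2023). The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*.

[6] Dekel, O., Gentile, C., & Sridharan, K. Robust selective sampling from single and multiple teachers. Workshop paper. Longer versions in *COLT* (2010) and *JMLR*, 13 (2012).

[7] Du, S., Kakade, S., Wang, R., & Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*.

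[8] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. In *NIPS*.

[9] Feldman, V., & Steinke, T. (2017). Generalization for adaptively-chosen estimators via stable median. In *COLT*.

[10] Freund, Y., Seung, S., Shamir, E., & Tishby, N. (1997). Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 133–168.

[11] Hardt, M., & Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*.

[12] Hassibi, B., Sayed, A., & Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 44(2).

[13] Hassidim, A., Kaplan, H., Mansour, Y., Matias, Y., & Stemmer, U. (2020). Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*.

[14] Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

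[15] Kaplan, H., Mansour, Y., & Stemmer, U. (2021). The sparse vector technique, revisited. In *COLT*.

[16] Lattimore, T., Szepesvári, C., & Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

[17] McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. In *FOCS*.

[18] Mironov, I. (2017). Rényi differential privacy. In *CSF*.

[19] Papernot, N., Abadi, M., Erlingsson, Ú., Goodfellow, I., & Talwar, K. (2017). Semi-supervised knowledge transfer for deep learning from private training data. In *ICLR*.

[20] Sekhari, A., Sridharan, K., Sun, W., & Wu, R. (2023). Selective sampling and imitation learning via online regression. In *NeurIPS*. arXiv:2307.04998.

[21] Strehl, A., & Littman, M. (2008). Online linear regression and its application to model-based reinforcement learning. In *NIPS 20*.
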